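\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Haus}{\mathcal{H}^{n-1}}

\title[The trace logarithmic Sobolev inequality]{A level-set proof of
Meckes's trace logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Meckes's $L_p$ trace logarithmic Sobolev
inequality, with the original constants, for Lipschitz functions on
bounded open subsets of $\R^n$ and all $1\le p<\infty$. The proof
integrates the classical isoperimetric inequality against an explicit
weight, and needs no transport map and no regularity of the boundary.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega$ is a nonempty bounded open subset of $\R^n$. We write
$|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $\omega_n$
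for the volume of the unit ball. Boundary integrals are taken against
Hausdorff measure $\Haus$. The {\em entropy} of a bounded measurable
function $g\ge 0$ on $\Omega$ is
$$\Ent_\Omega(g)=\frac{1}{|\Omega|}\int_\Omega g\log g-\bar g\log\bar g,
\qquad \bar g=\frac{1}{|\Omega|}\int_\Omega g,$$
where $0\log 0=0$. Put $c_1=1$, and for $1<p<\infty$ put
$$q=\frac{p}{p-1},\qquad c_p=\left(\frac{p-1}{n+q}\right)^{p-1}.$$
The {\em trace logarithmic Sobolev inequality} is
\begin{equation}\label{E:Main}
\Ent_\Omega(|f|^p)\le
\frac{c_p}{\omega_n^{p/n}|\Omega|^{1-p/n}}\int_\Omega|\nabla f|^p
+\frac{1}{\omega_n^{1/n}|\Omega|^{1-1/n}}\int_{\partial\Omega}|f|^p .
\end{equation}

Meckes \cite[Proposition 3]{Meckes} proved (\ref{E:Main}) when $f$ and
$\partial\Omega$ are locally Lipschitz. His proof uses Brenier's theorem,
McCann's Monge--Amp\`ere equation for the Aleksandrov Hessian, a comparison
of the Aleksandrov and distributional Laplacians, an integration by parts
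up to the boundary against the nonsmooth Brenier map (justified in
\cite{MV}), and an approximation of $f$. The purpose of this note is to
replace all of these by one computation on the superlevel sets of $|f|^p$.

Section \ref{S:Iso} states the two textbook facts we need and discusses
earlier work. Section \ref{S:Trace} contains the proof. The remarks on the
slicing problem in \cite{Meckes} are independent of (\ref{E:Main}) and are
not considered here.

\section{Relation to isoperimetry}\label{S:Iso}

The {\em isoperimetric inequality} says that every nonempty bounded open
set $E\subset\R^n$ satisfies
\begin{equation}\label{E:Iso}
n\omega_n^{1/n}|E|^{1-1/n}\le\Haus(\partial E);
\end{equation}
see \cite[Theorem 14.1]{Maggi} together with \cite[Proposition 3.62]{AFP}.
(For $n=1$ it says that $E$ has at least two boundary points.) The {\em
coarea formula} \cite[Section 3.4]{EG} says that if
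$g:\Omega\to[0,\infty)$ is Lipschitz and $w:[0,\infty)\to[0,1]$ is Borel,
then
\begin{equation}\label{E:Coarea}
\int_0^\infty w(t)\,\Haus(\{x\in\Omega:g(x)=t\})\,dt
=\int_\Omega w(g)|\nabla g|.
\end{equation}

Combining these two facts to prove Sobolev inequalities is an idea of
Federer and Fleming \cite{FF} and Maz'ya \cite{Mazya}. Ledoux
\cite{Ledoux} derived the Gaussian logarithmic Sobolev inequality from
Gaussian isoperimetry in a similar spirit. The argument closest to ours
that we know of is Kolesnikov's \cite{Kolesnikov}, for modified logarithmic
Sobolev inequalities. He also slices the entropy along superlevel sets,
uses concavity on each of them, and concludes by isoperimetry and Young's
inequality. In the concavity step he bounds by $1$ the fraction of the
function's mass which lies in the superlevel set. Here we keep that
fraction, and its $n$th root becomes the weight $w$ in (\ref{E:Coarea}).

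On the whole of $\R^n$, the sharp $L_p$ logarithmic Sobolev inequalities
are due to Beckner \cite{Beckner}, Del Pino and Dolbeault \cite{DD}, and
Gentil \cite{Gentil}. Maggi and Villani \cite{MV,MV2} treat Sobolev-type
inequalities with boundary terms by transportation. Lu \cite{Lu} uses the
Alexandrov--Bakelman--Pucci method on smooth domains to obtain logarithmic
Sobolev inequalities with a boundary term for $p=1$, and with zero boundary
values for $p>1$.

Our weight was suggested by the proof in \cite{Meckes}. When $g=|f|^p$ is
radial and strictly decreasing on a ball, $w(g)$ is the length of the
monotone radial map which carries the normalized density $g$ to the uniform
measure on the unit ball. (See \cite{LZ} for a recent use of such radial
maps after rearrangement.) The point is that this scalar function has an
explicit formula which makes sense for every $g$, and can be used without
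rearranging $g$ or constructing a map. The moment $n/(n+q)$ and the
concluding use of Young's inequality are taken from \cite{Meckes}.

\section{The trace inequality}\label{S:Trace}

\begin{prop}\label{T:Main}
Let $\Omega\subset\R^n$ be a nonempty bounded open set and let
$1\le p<\infty$. Then every locally Lipschitz $f:\overline\Omega\to\R$
satisfies {\rm(\ref{E:Main})}. The boundary integral is allowed to be
infinite.
\end{prop}

For $p>1$, the usual unweighted application of (\ref{E:Iso}), which amounts
to replacing $w$ by $1$ below, gives $\bigl(\frac{p-1}{n}\bigr)^{p-1}$ in
place of $c_p$. This is too large by the factor $(1+q/n)^{p-1}$, which
grows exponentially in $p$. The weight recovers exactly that factor.

\begin{proof}[Proof of Proposition \ref{T:Main}]
Let $g=|f|^p$, which is Lipschitz because $\overline\Omega$ is compact. We
may suppose that $g\not\equiv0$. Since (\ref{E:Main}) is invariant under
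dilations and homogeneous in $f$, we may also suppose that
$|\Omega|=\int_\Omega g=\omega_n$. The assertion is then
\begin{equation}\label{E:Goal}
\int_\Omega g\log g\le c_p\int_\Omega|\nabla f|^p+\int_{\partial\Omega}g.
\end{equation}
Let $\nu$ be the probability measure on $\Omega$ with density $g/\omega_n$,
and for $t\ge0$ define
$$E_t=\{x\in\Omega:g(x)>t\},\qquad w(t)=\nu(E_t)^{1/n}\le1.$$

If $t>0$ and $E_t$ is nonempty, then the bound $n+\log s\le ns^{1/n}$,
H\"older's inequality, and (\ref{E:Iso}) give
$$\int_{E_t}(n+\log g)\le n\int_{E_t}g^{1/n}
\le n|E_t|^{1-1/n}\,\omega_n^{1/n}w(t)\le w(t)\,\Haus(\partial E_t).$$
By continuity of $g$,
$$\partial E_t\subset\{x\in\Omega:g(x)=t\}\cup
\{x\in\partial\Omega:g(x)\ge t\}.$$
Integrate over $t>0$, using (\ref{E:Coarea}) for the first of these two
sets and $w\le1$ for the second. On the left, Fubini's theorem applies
because $g\log g$ is bounded. The result is
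\begin{equation}\label{E:Weighted}
\int_\Omega g\,(n+\log g)\le\int_\Omega w(g)|\nabla g|
+\int_{\partial\Omega}g.
\end{equation}
If $p=1$, then $w(g)|\nabla g|\le|\nabla f|$ a.e., and (\ref{E:Goal})
follows.

Now let $p>1$. As $w$ is nonincreasing, for $0<r<1$ the set $\{w(g)>r\}$
is the union of an increasing sequence of sets $\{g\le t\}$ with $w(t)>r$.
Each of these has $\nu$-measure $1-w(t)^n<1-r^n$. Thus
$\nu(\{w(g)>r\})\le1-r^n$, and
\begin{equation}\label{E:Moment}
\int_\Omega w(g)^q\,d\nu\le\int_0^1qr^{q-1}(1-r^n)\,dr=\frac{n}{n+q}.
\end{equation}
Young's inequality $pab\le(p-1)(\lambda a)^q+(b/\lambda)^p$, with
$\lambda^q=\frac{n+q}{p-1}$, shows that almost everywhere
$$w(g)|\nabla g|\le p\,w(g)|f|^{p-1}\,|\nabla f|
\le(n+q)\,w(g)^q g+c_p|\nabla f|^p.$$
By (\ref{E:Moment}), the first term on the right has integral at most
$n\int_\Omega g$. This cancels the term $n\int_\Omega g$ on the left of
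(\ref{E:Weighted}), leaving (\ref{E:Goal}).
\end{proof}

We close with a remark on prerequisites. When $\partial\Omega$ is locally
Lipschitz, as in \cite{Meckes}, it is enough to know (\ref{E:Iso}) for
smooth sets and (\ref{E:Coarea}) for smooth functions. To see this, keep
the normalization above and let $u$, $h$, $\beta$ be the convolutions of
$g1_\Omega$, $|\nabla f|^p1_\Omega$, $g\,\Haus|_{\partial\Omega}$ with a
standard mollifier. The divergence theorem and H\"older's inequality give
$|\nabla u|\le p\,u^{1/q}h^{1/p}+\beta$, or $|\nabla u|\le h+\beta$ if
$p=1$. The proofs of (\ref{E:Weighted}) and (\ref{E:Moment}) did not use
the value of $|\Omega|$, so they apply to $u$, with its own weight $w$, on
an open ball containing its support. By Sard's theorem almost all the
superlevel sets of $u$ are smooth. The same use of Young's inequality now
gives
$$\int u\log u\le c_p\int h+\int\beta
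=c_p\int_\Omega|\nabla f|^p+\int_{\partial\Omega}g,$$
and (\ref{E:Goal}) follows by bounded convergence as the mollifier shrinks.

\begin{thebibliography}{99}

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
{\em Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{Beckner}
W.~Beckner.
Geometric asymptotics and the logarithmic Sobolev inequality.
{\em Forum Math.}, 11:105--137, 1999.

\bibitem{DD}
M.~Del Pino and J.~Dolbeault.
The optimal Euclidean $L^p$-Sobolev logarithmic inequality.
{\em J. Funct. Anal.}, 197:151--161, 2003.

\bibitem{EG}
L.~C. Evans and R.~F. Gariepy.
{\em Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.

\bibitem{FF}
H.~Federer and W.~H. Fleming.
Normal and integral currents.
{\em Ann. of Math.}, 72:458--520, 1960.

\bibitem{Gentil}
I.~Gentil.
The general optimal $L^p$-Euclidean logarithmic Sobolev inequality by
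Hamilton--Jacobi equations.
{\em J. Funct. Anal.}, 202:591--599, 2003.

\bibitem{Kolesnikov}
A.~V. Kolesnikov.
Modified log-Sobolev inequalities and isoperimetry.
arXiv:math/0608681, 2006.

\bibitem{Ledoux}
M.~Ledoux.
Isop\'erim\'etrie et in\'egalit\'es de Sobolev logarithmiques gaussiennes.
{\em C. R. Acad. Sci. Paris S\'er. I Math.}, 306:79--82, 1988.

\bibitem{LZ}
S.~Liu and J.~Zhao.
Sharp interpolation Gagliardo--Nirenberg inequalities for isotropic
measures. arXiv:2612.19581, 2026.

\bibitem{Lu}
L.~Lu.
Logarithmic Sobolev inequality in manifolds with nonnegative curvature via
the ABP method. arXiv:2601.17748, 2026.

\bibitem{Maggi}
F.~Maggi.
{\em Sets of Finite Perimeter and Geometric Variational Problems}.
Cambridge University Press, 2012.

\bibitem{MV}
F.~Maggi and C.~Villani.
Balls have the worst best Sobolev inequalities.
{\em J. Geom. Anal.}, 15:83--121, 2005.

\bibitem{MV2}
F.~Maggi and C.~Villani.
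Balls have the worst best Sobolev inequalities. Part II: variants and
extensions.
{\em Calc. Var. Partial Differential Equations}, 31:47--74, 2008.

\bibitem{Mazya}
V.~G. Maz'ya.
Classes of domains and imbedding theorems for function spaces.
{\em Soviet Math. Dokl.}, 1:882--885, 1960.

\bibitem{Meckes}
M.~W. Meckes.
Some remarks on transportation cost and related inequalities.
arXiv:math/0405376, 2004.

\end{thebibliography}

\end{document}
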